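# From Central Moments to Cumulants of Interval Data: Lower Bounds and a Quasi-Polynomial Algorithm for Disjoint Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kreinovich, Longpré, Ferson, and Ginzburg showed that, for $n$ intervals with bounded overlap, the range of the central moment of any fixed order $m$ can be found in at most cubic time. We determine how far this extends to cumulants, which agree with central moments for $m=2,3$. For cumulants of pairwise disjoint intervals, the problem is W[1]-hard in $m$. Its exponent grows linearly with $m$ unless Subset Sum with $s$ numbers is solvable in time $2^{\epsilon s}$ for every $\epsilon>0$. However, this growth stops at $m$ of order $\log n$: for bounded overlap and $m$ given in unary, we solve inputs of length $L$ in time $2^{O(\log^2L)}$. Under the Satisfiability Hypothesis, the power 2 cannot be lowered, and the problem is neither polynomial-time solvable nor NP-hard.

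## 1 Formulation of the Problem

**Central moments and cumulants.** Let $M_m$ be the $m$-th central moment of a sample $x_1,\ldots,x_n$, where $m,n\ge2$. The variance and the numerators of skewness and kurtosis are $M_2$, $M_3$, and $M_4-3M_2^2$. These are the terms $m=2,3,4$ of the sequence of sample *cumulants*

$$\kappa_m=m!\,[t^m]\ln\varphi(t),\qquad \varphi(t)=\frac1n\sum_{i=1}^ne^{tx_i},$$

where $[t^m]$ extracts the coefficient of $t^m$.

**Interval data.** Suppose that each $x_i$ is only known to lie in an interval $\mathbf x_i=[\underline x_i,\overline x_i]$. The possible values of $\kappa_m$ then form an interval $[\underline\kappa_m,\overline\kappa_m]$. The data are *$C$-wise disjoint* if no $C$ of the intervals have a common point. Thus $C=2$ means pairwise disjoint.

In the *cumulant problem*, we are given $m$ in unary, intervals with rational endpoints, and a rational $T$. We must decide whether $\overline\kappa_m>T$. We write $L$ for the input length and count bit operations. All our complexity bounds also hold for deciding whether $\underline\kappa_m<T$.

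**What is known.** For arbitrary intervals, maximizing the variance is NP-hard [5]. Bounded overlap removes this difficulty; see [3] for a refined algorithm and [9] for a survey covering many statistics.

The closest work to ours is by Kreinovich, Longpré, Ferson, and Ginzburg [7]. For fixed $m$ and $C$, they compute the range of $M_m$ in $O(n^2)$ steps for even $m$ and $O(n^3)$ steps for odd $m$. The exponent does not depend on $m$, because $\partial M_m/\partial x_i$ is the value at $x_i$ of a polynomial with at most two real zeros.

**How far does this extend?** We know of no earlier complexity bounds for cumulants of general order under bounded overlap. We show that a bounded exponent is impossible under the assumptions below, even with no overlap at all. We also show that the method of [7] still gives a logarithmic exponent. The constants in our construction are large, so the lower bounds say nothing about small orders such as $m=4$.

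**Complexity assumptions.** Recent preprints refute the Exponential Time Hypothesis (see [8]), and we do not use it. Each of our lower bounds on time uses one of the following:

- FPT $\ne$ W[1].
- The *Satisfiability Hypothesis* (SH) [13, 8]: for no $\epsilon>0$ can satisfiability of CNF formulas of length $s$ be decided in time $O(2^{s^{1-\epsilon}})$.
- The exponential hardness of Subset Sum with $s$ numbers of $s^{O(1)}$ bits. Recent algorithms, such as the $O(2^{0.49s})$ algorithm of [10], remain exponential.

**Sources of the ideas.** The algorithm follows the derivative-sign method of [7]. Identity (2) below is the area formula for interlacing sequences, familiar from Kerov's work [6]. Our Lemma builds an equal-weight quadrature by correcting a quantile approximation, an approach used by Peled [11]. Theorem 4 is in the spirit of Tijdeman's zero bound for exponential polynomials [14]. It concerns Appell polynomials, whose zeros Boyer and Goh [2] describe asymptotically for a fixed generating function. We need a bound that is uniform in both the degree and the sample.

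## 2 First Result: Disjoint Intervals Can Encode $k$-SUM

In the $k$-SUM problem, we are given nonempty sets $S_1,\ldots,S_k$ of integers. We ask whether $u_1+\ldots+u_k=0$ for some $u_j\in S_j$. Put $\tau_m=0$ for odd $m$ and $\tau_m=2(m-1)!$ for even $m$.

**Theorem 1.** *Let $m\ge50k$. From a $k$-SUM instance whose sets each have at most $N$ elements of at most $\ell$ bits, one can construct $n\le2^{51m}N$ pairwise disjoint intervals of positive length such that*

- *$\overline\kappa_m>\tau_m$ if the instance has a solution;*
- *$\overline\kappa_m<\tau_m$ otherwise.*

*The endpoints are rationals of $(m+\ell)^{O(1)}$ bits, and the construction takes time $n\,(m+\ell)^{O(1)}$. There is also such a construction for $\underline\kappa_m$, with both inequalities reversed.*

The construction has three parts:

- Each $S_j$ is represented by two tiny clusters of intervals near 0. A quadratic form in these data reaches a known bound exactly at the solutions.
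- We perturb the moments of the Laplace distribution so that this form becomes the leading term of the variation of $\kappa_m$.
- We add very narrow intervals that give the whole sample these moments.

For odd $m$, the threshold is 0. So it is already hard to tell whether $\kappa_m$, or the standardized cumulant $\kappa_m/M_2^{m/2}$, can be positive. All proofs are in Section 6.

## 3 Second Result: Lower Bounds

**Theorem 2.** *Consider the cumulant problem for pairwise disjoint intervals.*

*(a) It is W[1]-hard with parameter $m$. Thus, unless FPT = W[1], no algorithm takes time $F(m)L^{O(1)}$ with $F$ computable.*

*(b) Under SH, no algorithm takes time $2^{O((\log L)^{2-\epsilon})}$ with $\epsilon>0$.*

*(c) Suppose that, for some fixed $m\ge50$ and $p\ge1$, it is solvable in time $n^p\ell^{O(1)}$ on $\ell$-bit numbers. Then Subset Sum is solvable in time $2^{ps/\lfloor m/50\rfloor}s^{O(1)}$.*

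*(d) If it is solvable in time $L^{o(\log L)}$, then Subset Sum is solvable in time $2^{o(s)}$.*

The algorithms of [7] list the points that satisfy necessary conditions for a local extremum. For this approach, we get a lower bound with no assumption.

**Theorem 3.** *For all $m\ge100$ and $N\ge1$, there are $n\le2^{51m}N$ pairwise disjoint intervals on whose product $\kappa_m$ has at least $N^{\lfloor m/100\rfloor}$ local maximum points, lying in different connected components of one superlevel set.*

For fixed $m$, this is $\Omega(n^{\lfloor m/100\rfloor})$ local maxima. For $N=2^m$, it is $n^{\Omega(\log n)}$.

## 4 Third Result: The Derivative Has Only Logarithmically Many Zeros

The *Appell polynomials* of a sample are

$$a_q(x)=[t^q]\,\frac{e^{tx}}{\varphi(t)}.$$

The polynomial $a_q$ has degree $q$, and $\partial\kappa_m/\partial x_i=(m!/n)\,a_{m-1}(x_i)$.

**Theorem 4.** *For every sample of size $n\ge2$ and every $q$, the polynomial $a_q$ has at most $900\ln n$ distinct zeros in $[\min_ix_i,\max_ix_i]$. The order $\ln n$ is best possible.*

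For example, the sample $(-1,1)$ has $a_3(x)=x^3/6-x/2$, and only one of its three zeros lies in $[-1,1]$.

## 5 Fourth Result: A Quasi-Polynomial Algorithm for Bounded Overlap

**Theorem 5.** *For $C$-wise disjoint intervals, the cumulant problem is solvable in time*

$$(nm)^{O(C\cdot\min(m,\,\log n))}\cdot L^{O(1)}.$$

Put $Z=\min(m-1,\lceil900\ln n\rceil)$. The algorithm tries all choices in the first two steps below.

- Choose at most $Z+2$ of the input endpoints as *marks*. They cut the rest of the line into open pieces.
- Label each piece "lower" or "upper".
- Each interval without a mark lies in one piece. Fix its variable at the endpoint named by the label.
- Test whether $\kappa_m>T$ for some admissible values of the remaining variables.

The answer is "yes" if some test succeeds. Bisection on $T$ then gives $\overline\kappa_m$ to any required accuracy.

For central moments, the same algorithm works with $Z=2$. For fixed $C$, it then takes polynomial time even when $m$ is part of the input. For cumulants, Theorems 2 and 5 give a different picture.

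**Corollary.** *For each fixed $C\ge2$, the cumulant problem for $C$-wise disjoint intervals is solvable in time $2^{O(\log^2L)}$. Under SH, the power 2 cannot be lowered, and the problem is neither in P nor NP-hard.*

Indeed, NP-hardness would give a quasi-polynomial algorithm for satisfiability.

## 6 Proofs

The Laplace density $e^{-|x|}/2$ has moment generating function $1/(1-t^2)$. Its moments are $\lambda_j=j!$ for even $j$ and $\lambda_j=0$ for odd $j$, and its $m$-th cumulant is $\tau_m$. We first show how to extend a given sample to one with prescribed moments close to these.

**Lemma.** *Let $m\ge50$, let $\nu\ge2$ be even, and put $n=2^{50m}\nu$. Let $\xi_1,\ldots,\xi_\nu\in[-1,1]$ and $\mu_1,\ldots,\mu_m$ be $\ell$-bit rationals with $|\mu_j-\lambda_j|\le2^{-24m}$. Then there are reals $z_1,\ldots,z_{n-\nu}$ with $2^{-50m}\le|z_l|\le\ln n$ such that*

$$\frac1n\Big(\sum_i\xi_i^j+\sum_lz_l^j\Big)=\mu_j\qquad(j=1,\ldots,m).$$

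*They can be computed to within $2^{-B}$ in time $n\,(m+\ell+B+\log n)^{O(1)}$.*

**Proof of the Lemma.** We track the *scaled moments* $\frac1n\sum(x_i/m)^j$ for $1\le j\le m$.

Put $n'=n/2$ and start with the points $\pm\ln(n'/l)$, $l=1,\ldots,n'$. Their odd moments vanish. For even $j$, their $j$-th moment is a right Riemann sum for $\int_0^1\ln^j(1/u)\,du=j!$. By monotonicity and Cauchy–Schwarz, its error is at most

$$\int_0^{1/n'}\ln^j(1/u)\,du\le\sqrt{(2j)!/n'}\le(2m)^j\,2^{-25m}.$$

So each scaled moment is within $2^{-24m}$ of $\lambda_j/m^j$.

Replace the $\nu$ points with $l>n'-\nu/2$ by $\xi_1,\ldots,\xi_\nu$. This changes each scaled moment by at most $2\nu/n\le2^{-24m}$. All remaining points have absolute value at least $-\ln(1-2^{-50m})\ge2^{-50m}$.

Put $\gamma=2^{-13m}$. For $i=1,\ldots,m$, let *block $i$* consist of the $\gamma n$ positive points with $n'e^{-i}<l\le n'e^{-i}+\gamma n$. It lies in $[i-2\gamma e^m,i]$, so the blocks are disjoint and contain no replaced point. Move all of block $i$ to the position $i$. Since $(x/m)^j$ is 1-Lipschitz on $[0,m]$, each scaled moment changes by at most $2me^m\gamma^2\le2^{-24m}$. It is now within $4\cdot2^{-24m}$ of its target $\mu_j/m^j$.

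Finally, we move block $i$ to a position $mw_i$. Put $w^0_i=i/m$ and $G_j(w)=\frac1j\sum_iw_i^j$. To meet the targets, we must solve

$$G(w)-G(w^0)=\Delta$$

for a vector $\Delta$ with $\|\Delta\|_\infty\le4\cdot2^{-11m}$.

The Jacobian $V=G'(w^0)$ is a Vandermonde matrix. The rows of $V^{-1}$ are the coefficient vectors of the Lagrange polynomials for the nodes $i/m$. Hence

$$\|V^{-1}\|_\infty\le\max_i\frac{2^{m-1}m^{m-1}}{(i-1)!\,(m-i)!}\le(4e)^m\le2^{4m}.$$

On the cube $\|w-w^0\|_\infty\le2^{-6m}$, we have $\|G'(w)-V\|_\infty\le3m^22^{-6m}$. So the map

$$w\mapsto w-V^{-1}\big(G(w)-G(w^0)-\Delta\big)$$

is $\frac12$-Lipschitz on this cube. It moves the center by at most $4\cdot2^{-7m}$, which is less than half the radius. It therefore has a fixed point in the cube, and this point solves our equation. The resulting block positions lie in $[1/2,m+1]$.

To compute the points, evaluate the logarithms and $\Delta$, and iterate the contraction $O(B+m)$ times. Polynomially many bits of working precision suffice. ∎

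**Proof of Theorem 1.** Write $f=\kappa_m/m!$ and $f_0=\tau_m/m!$. For a given sample, put

$$a(x)=[t^m]\frac{e^{tx}}{\varphi(t)},\qquad b(x)=[t^m]\frac{e^{tx}}{\varphi(t)^2}.$$

Differentiating $f=[t^m]\ln\varphi$ gives

$$\frac{\partial f}{\partial x_i}=\frac{a'(x_i)}n,\qquad
\frac{\partial^2f}{\partial x_i\partial x_l}=\mathbf 1_{i=l}\,\frac{a''(x_i)}n-\frac{b''(x_i+x_l)}{n^2}.\tag{1}$$

*Step 1: a quadratic form.* We first arrange that each $S_j$ sums to zero. Let $\sigma_j$ be its sum, and let $A$ be one plus the sum of the absolute values of all input numbers. Add $3^jA$ and $-3^jA-\sigma_j$ to $S_j$. A selection that uses a new element has a sum at distance less than $A$ from a nonzero multiple of $A$. So no new solutions appear.

Put $j^*=2k+1-j$, and define $S_{j^*}=S_j$ for $j\le k$. For $j=1,\ldots,2k$, list $S_j$ as $s_{j,0}<\ldots<s_{j,N_j}$, and introduce variables

$$y_{ji}\in[s_{j,i-1},s_{j,i}],\qquad i=1,\ldots,N_j.$$

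Call this box $Y$. Its dimension $\nu$ is even and at most $2k(N+1)$. Define

$$u_j=-\sum_iy_{ji},\qquad Q^*=\sum_j\sum_{s\in S_j}s^2,\qquad
Q(y)=\sum_{j,i}y_{ji}^2+\sum_{j=1}^{2k}u_ju_{j^*}-\Big(\sum_{j=1}^{2k}u_j\Big)^2.$$

Fix $j$ and omit it from the notation. Put $\alpha_i=y_i-s_{i-1}\ge0$ and $\beta_i=s_i-y_i\ge0$. Since $\sum s_i=0$, we have $u=s_0+\sum\beta_i$. Also,

$$s_i+y_i-2s_0=2\sum_{l\le i}\alpha_l+2\sum_{l<i}\beta_l+\beta_i.$$

Therefore

$$P_j:=\sum_{i\ge0}s_i^2-\sum_iy_i^2-u^2=\sum_i\beta_i(s_i+y_i-2s_0)-\Big(\sum_i\beta_i\Big)^2=2\sum_{l\le i}\alpha_l\beta_i\ge0.\tag{2}$$

Suppose $P_j=0$. Let $p$ be the largest index with $\beta_p>0$, or $p=0$ if there is none. Then $y_i=s_{i-1}$ for $i\le p$ and $y_i=s_i$ for $i>p$. In other words, the $y_i$ list $S_j$ with $s_p$ omitted, and $u_j=s_p$. Conversely, omitting any one element gives $P_j=0$.

From the definitions,

$$Q^*-Q(y)=\sum_{j=1}^{2k}P_j+\sum_{j=1}^k(u_j-u_{j^*})^2+\Big(\sum_{j=1}^{2k}u_j\Big)^2.\tag{3}$$

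So $Q\le Q^*$ on $Y$. The points of equality are vertices of $Y$, in bijection with the solutions of the $k$-SUM instance.

The squares $y_{ji}^2$ cancel in $Q$, so $Q$ is affine in each variable. Its maximum is thus attained at a vertex, where its value is an integer. Hence $Q\le Q^*-1$ on $Y$ if there is no solution.

*Step 2: parameters.* Let $W=\max|s_{j,i}|$, and let $c$ be a large absolute integer constant, fixed in Step 3. Put

$$n=2^{50m}\nu,\qquad\varepsilon=2^{-cm^3},\qquad\theta=\varepsilon^m,\qquad\Lambda=2^{m+1}m^3n^m,$$

$$\delta=\frac{\theta}{10n^2\Lambda W^3},\qquad g=\frac{\theta\delta^2}{n^2},\qquad\eta=\frac g{10\Lambda}.$$

Note that $n\le2^{51m}N$.

The polynomial $f$ is homogeneous of degree $m$. Expanding the logarithm shows that the absolute values of its coefficients sum to at most $[t^m](-\ln(2-e^t))$. This series has nonnegative coefficients and is less than 2 at $t=1/2$, so that sum is at most $2^{m+1}$. Hence, on $[-n,n]^n$, the first and third derivatives of $f$ along any vector of maximum norm 1 are at most $\Lambda$ in absolute value.

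*Step 3: the moments.* Cluster $j$ will be placed at $r_j=(2k+j)\varepsilon$. We want

$$a'(r_j)=0,\qquad a''(r_j)=2\theta/n,\qquad b''(r_j+r_l)=2\theta\cdot\mathbf 1_{l\ne j^*}.\tag{4}$$

Put $D=24k<m/2$. We look for a sample with $1/\varphi\equiv\psi\pmod{t^{m+1}}$, where

$$\psi(t)=1-t^2+h(t),\qquad h(t)=\sum_{p=0}^Dv_pt^{m-p}.$$

Let $v(x)=\sum_pv_px^p/p!$. Since $h^2\equiv0\pmod{t^{m+1}}$, such a sample has

$$a=\tilde a+v,\qquad b=\tilde b+2(v-v''),$$

where

$$\tilde a=\frac{x^m}{m!}-\frac{x^{m-2}}{(m-2)!},\qquad
\tilde b=\frac{x^m}{m!}-\frac{2x^{m-2}}{(m-2)!}+\frac{x^{m-4}}{(m-4)!}.$$

Consider the $6k$ nodes $i\varepsilon$ with $2k<i\le8k$. The $r_j$ are the nodes with $i\le4k$. Each sum $r_j+r_l$ is a node with $i>4k$, and $i=6k+1$ exactly when $l=j^*$. We prescribe $v'''=v''''=0$ at every node, together with

- $v'=-\tilde a'$ and $v''=2\theta/n-\tilde a''$ at the nodes with $i\le4k$;
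- $v'=0$ and $v''=\theta\cdot\mathbf 1_{i\ne6k+1}-\tilde b''/2$ at the nodes with $i>4k$.

These conditions imply (4). They form a Hermite interpolation problem with $D$ conditions for the polynomial $v'$ of degree less than $D$. So they determine rational $v_1,\ldots,v_D$. We set

$$v_0=g\,(Q^*-\tfrac12)-(v_2+v_4+\ldots+v_D).$$

Modulo $t^{m+1}$, we have $-\ln\psi\equiv-\ln(1-t^2)-h/(1-t^2)$. Thus

$$[t^m](-\ln\psi)=f_0-g\,(Q^*-\tfrac12).\tag{5}$$

We now check that the perturbation $h$ is small. The implied constants here are absolute and independent of $c$. All prescribed values are at most $2^{O(m)}\varepsilon^{m-6}$ in absolute value. The nonconstant coefficients of $v(\varepsilon x)$ satisfy a linear system whose matrix is nonsingular, has order $D$, and has integer entries of size $2^{O(m\log m)}$. By Cramer's rule,

$$|v_p|\le2^{O(m^3)}\varepsilon^{m-6-D}\le2^{O(m^3)}\varepsilon\qquad(1\le p\le D).$$

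The last bound also holds for $v_0$, because $gQ^*\le2g\nu W^2\le\theta$.

Define $\mu_j=j!\,[t^j](1/\psi)$ for $j\le m$. Since $1/\psi\equiv1/(1-t^2)-h/(1-t^2)^2$, we get $|\mu_j-\lambda_j|\le2^{O(m^3)}\varepsilon$. We fix $c$ so large that this is at most $2^{-24m}$ and that $6k\varepsilon<2^{-50m}$.

*Step 4: the intervals.* Apply the Lemma to these $\mu_j$, with the $\xi_i$ consisting of $N_j$ copies of each $r_j$. We obtain a sample $x^*$ that satisfies (4) and for which $f(x^*)$ is given by (5).

For $y\in Y$, let $x(y)$ be the sample obtained from $x^*$ by moving the $i$-th copy of $r_j$ to $r_j+\delta y_{ji}$. By (1) and (4), the linear term of the Taylor expansion of $f(x(y))$ at $x^*$ vanishes. The quadratic term is

$$\frac{\delta^2}2\Big(\frac{2\theta}{n^2}\sum_{j,i}y_{ji}^2-\frac{2\theta}{n^2}\sum_{j,l:\ l\ne j^*}u_ju_l\Big)=g\,Q(y).$$

The remainder is at most $\Lambda(\delta W)^3=g/10$. Therefore

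$$\Big|f(x(y))-f_0-g\big(Q(y)-Q^*+\tfrac12\big)\Big|\le g/10\qquad(y\in Y).\tag{6}$$

The output consists of two kinds of intervals:

- The intervals $[r_j+\delta s_{j,i-1}+\eta,\ r_j+\delta s_{j,i}-\eta]$. They have positive length because $2\eta<\delta$. They are pairwise disjoint and lie in $(0,5k\varepsilon)$, because $\delta W\le\varepsilon/10$.
- For each $z_l$, the interval $\hat z_l+\frac{\eta}{4n}[2l-1,2l]$, where $\hat z_l$ is an integer multiple of $\eta/2$ within $\eta/2$ of $z_l$. These intervals are pairwise disjoint even modulo $\eta/2$. Each lies within $\eta<\varepsilon$ of its $z_l$, so it misses $(0,5k\varepsilon)$.

Every point of the output box is within $\eta$ of the point $x(y)$ with the same cluster coordinates. Every $x(y)$ is within $\eta$ of the output box. Here distances are in the maximum norm, and a move of size $\eta$ changes $f$ by at most $\Lambda\eta=g/10$.

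By (6) and Step 1, the maximum of $f$ on the output box is at least $f_0+0.3g$ if there is a solution. Otherwise it is at most $f_0-0.3g$.

All the parameters have $(m+\ell)^{O(1)}$ bits. The interpolation requires solving one linear system of order $D$, and the Lemma gives the rest of the time bound.

For $\underline\kappa_m$, change the sign of $\theta$ in the interpolation conditions and the sign of $g$ in the definition of $v_0$. This reverses the sign of the term $g(Q(y)-Q^*+\frac12)$ in (6), and the same estimates apply. ∎

**Proof of Theorem 2.** The $k$-SUM problem is W[1]-hard with parameter $k$ [4, 1]. Theorem 1 with $m=50k$ is a parameterized reduction from it. This gives (a).

For the other parts, we use the standard reduction from Subset Sum to $k$-SUM. Split the $s$ numbers into $k$ nearly equal groups, let $S_j$ be the set of subset sums of group $j$, and subtract the target from the elements of $S_1$. Then $N\le2^{\lceil s/k\rceil}$.

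For (c), take $k=\lfloor m/50\rfloor$. Theorem 1 produces $n=O(2^{s/k})$ intervals with endpoints of $s^{O(1)}$ bits, and the bound follows.

For (d), take $k=\lceil\sqrt s\,\rceil$ and $m=50k$. Both $L$ and the construction time are $2^{O(\sqrt s)}$. So time $L^{o(\log L)}$ becomes $2^{o(s)}$.

For (b), we may assume $\epsilon<1$. The textbook reductions turn a CNF formula of length $s$ into a Subset Sum instance with $O(s)$ numbers of $O(s)$ bits. Proceeding as in (d), we would decide satisfiability in time $2^{O(s^{1-\epsilon/2})}$, contrary to SH. ∎

**Proof of Theorem 3.** Apply Theorem 1 with $k=2\lfloor m/100\rfloor$ and $S_j=(-1)^j\{1,\ldots,N\}$. There are at least $N^{k/2}$ solutions, and they give distinct integer vertices $y^0$ of $Y$. For each such vertex, the output box has a point within $\eta$ of $x(y^0)$, and there $f\ge f_0+0.3g$.

Now take a point of the output box whose cluster coordinates satisfy $\|y-y^0\|_\infty=1/3$. Some $y_{ji}$ is at distance $1/3$ from an endpoint of its interval, and that interval has length at least 1. By (2) and (3),

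$$Q^*-Q(y)\ge2\cdot\tfrac13\cdot\tfrac23=\tfrac49.$$

So at this point $f\le f_0+(0.7-\frac49)g<f_0+0.3g$.

Hence the maximum of $f$ on the part of the box where $\|y-y^0\|_\infty\le1/3$ is attained where this inequality is strict. It is therefore a local maximum on the whole box. These parts are disjoint, and their relative boundaries miss the set $\{f\ge f_0+0.3g\}$. So the maxima lie in different components of that set. ∎

**Proof of Theorem 4.** For sharpness, take the sample $x^*$ from the proof of Theorem 1 with $N=1$ and $m=50k$. Then $n=2^{O(k)}$, and by (4), $a_{m-1}=a'$ vanishes at the $2k$ sample points $r_j$.

The upper bound is trivial if all $x_i$ are equal. Otherwise, an affine change of the data moves the zeros in the same way, so we may assume $\min x_i=-1$ and $\max x_i=1$. Then $\varphi(0)=1$ and $|\varphi(t)|\le e^{|t|}$ for complex $t$. For real $t$, we also have $\varphi(t)\ge e^{|t|}/n$.

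Put $R=36\ln n>24$. If $q<10R$, the degree bound suffices. So assume $q\ge10R$, which gives

$$e^{4R}2^{-q}\le\tfrac12e^{-2R}.\tag{7}$$

*Step 1: $\varphi$ has a zero $t_0$ with $|t_0|\le R/4$.* Put $\rho=R/4=9\ln n$, and suppose there is no such zero. Then $\ln\varphi=\sum_{j\ge1}\gamma_jt^j$ is analytic on $|t|\le\rho$, with real part at most $\rho$. Carathéodory's inequality gives $|\gamma_j|\rho^j\le2\rho$. Hence

$$\frac{2\rho}5-2\ln n\le\ln\varphi(\rho/5)+\ln\varphi(-\rho/5)\le4\rho\sum_{j\ge1}25^{-j}=\frac\rho6.$$

This forces $\rho\le\frac{60}7\ln n$, a contradiction.

*Step 2: factoring out the small zeros.* Let $P(t)=\sum p_it^i$ be the monic polynomial whose roots are the zeros of $\varphi$ in $|t|<R$, with multiplicity. By Jensen's formula on the circle of radius $eR$, its degree $d$ is at most $eR$.

The function $\varphi/P$ is entire. Its modulus is at most $e^{2R}R^{-d}$ on $|t|=2R$, and hence inside that circle. So $2R-\ln(R^d|\varphi/P|)$ is nonnegative and harmonic in $|t|<R$. It is at most $2R$ at the origin. By Harnack's inequality, it is at most $6R$ on $|t|\le R/2$.

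Write $H=P/\varphi=\sum H_jt^j$. These bounds and Cauchy's estimate give

$$|H(t_0)|\ge R^de^{-2R},\qquad|H_j|\le R^de^{4R}(2/R)^j.\tag{8}$$

*Step 3: some low coefficient of $a_q$ is large.* We have $a_q(x)=\sum_{j=0}^qc_jx^j/j!$, where $c_j=[t^{q-j}](1/\varphi)$. Put

$$K=\max_{0\le j<d}|c_j|(3R)^{-j}.$$

Let $P(t)/(t-t_0)=\sum_{i<d}p_i'\,t^i$. Computing $[t^q]\,H(t)/(t-t_0)$ in two ways gives

$$\sum_{i<d}p_i'c_i=-t_0^{-q-1}\sum_{j\le q}H_jt_0^j.$$

All roots of $P$ have modulus less than $R$, so the left side has modulus at most $K(4R)^{d-1}$. By (7) and (8), the sum on the right differs from $H(t_0)$ by at most $R^de^{4R}2^{-q}\le\frac12R^de^{-2R}$. So the right side has modulus at least $\frac12R^de^{-2R}(4/R)^{q+1}$. It follows that

$$K(4R)^d\ge R^de^{-2R}(4/R)^q>0.\tag{9}$$

*Step 4: $a_q$ grows slowly.* Put $\Gamma(w)=\sum_{j=0}^qc_jw^{-j-1}$. Multiplying out,

$$P(w)\Gamma(w)=\sum_{0\le j<i\le d}p_ic_jw^{i-j-1}+\sum_{j=0}^qH_{q-j}w^{-j-1}.$$

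Let $|w|=3R$. The first sum has modulus at most $\frac d{3R}K(4R)^d\le K(4R)^d$. By (8), the second has modulus at most $R^de^{4R}(2/R)^q$. By (7) and (9), this is also at most $K(4R)^d$.

Since $|P(w)|\ge(2R)^d$, we obtain $|\Gamma(w)|\le2^{d+1}K$. The formula

$$a_q(x)=\frac1{2\pi i}\oint_{|w|=3R}\Gamma(w)e^{wx}\,dw$$

now gives $|a_q(x)|\le6R\cdot2^de^{15R}K$ for complex $|x|\le5$.

*Step 5: counting zeros.* For $j<d$, we have $j!\le(3R)^j$. So Cauchy's estimate gives a point $x_0$ with $|x_0|=1$ and $|a_q(x_0)|\ge K$. Every zero in $[-1,1]$ is within distance 2 of $x_0$. By Jensen's formula on the circle of radius 4 about $x_0$, the number of these zeros is at most

$$\log_2\big(6R\cdot2^de^{15R}\big)\le25R=900\ln n.\qquad∎$$

**Proof of Theorem 5.** Each test searches a face of the input box. For correctness, it is enough to show that one of these faces contains a global maximum point $x^*$.

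Let $J=[\min x_i^*,\max x_i^*]$, and form $a_{m-1}$ from the sample $x^*$. Let $\Pi$ consist of the endpoints of $J$ and the zeros of $a_{m-1}$ in $J$. By Theorem 4 and the degree bound, $|\Pi|\le Z+2$. For each $p\in\Pi$, mark the largest input endpoint that does not exceed $p$.

An input interval that misses this mark also misses $p$, and it lies on the same side of both. So all unmarked intervals in one piece lie in a single component of $\mathbb R\setminus\Pi$. This component contains some $x_i^*$, so it lies inside $J$. Thus $a_{m-1}$ has a constant nonzero sign on it.

If that sign is positive, then $\partial\kappa_m/\partial x_i>0$ at $x^*$ for each of these intervals, and maximality forces $x_i^*=\overline x_i$. If it is negative, then $x_i^*=\underline x_i$. Hence some labeling agrees with $x^*$. The same argument applies to a minimum point, with the labels exchanged.

There are at most $(2n+1)^{Z+2}2^{Z+3}$ faces to test. Each has $d\le\min(n,(C-1)(Z+2))$ free variables. On such a face, $\kappa_m$ is a polynomial with at most $(m+1)^d$ terms, whose coefficients have $L^{O(1)}$ bits. It can be computed in time $m^{O(d)}L^{O(1)}$ from the recurrence

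$$\kappa_j=\mu_j-\sum_{i=1}^{j-1}\binom{j-1}{i-1}\kappa_i\,\mu_{j-i},\qquad\mu_j=\frac1n\sum_lx_l^j.$$

By Renegar's theorem [12], the real solvability of $r$ polynomial inequalities of degree at most $m$ in $d$ variables, with $\ell$-bit integer coefficients, can be decided in $(rm)^{O(d)}\ell^{O(1)}$ bit operations. Here $r=2d+1$. The total time is therefore $(nm)^{O(CZ)}L^{O(1)}$. ∎

## References

[1] A. Abboud, K. Lewi, and R. Williams, "Losing weight by gaining edges", *Proceedings of ESA 2014*, pp. 1–12.

[2] R. P. Boyer and W. M. Y. Goh, "Appell polynomials and their zero attractors", arXiv:0809.1266.

[3] M. Černý, M. Rada, and O. Sokol, "The NP-hard problem of computing the maximal sample variance over interval data is solvable in almost linear time with high probability", arXiv:1905.07821.

[4] R. G. Downey and M. R. Fellows, "Fixed-parameter tractability and completeness II: On completeness for W[1]", *Theoretical Computer Science*, 1995, Vol. 141, pp. 109–131.

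[5] S. Ferson, L. Ginzburg, V. Kreinovich, L. Longpré, and M. Aviles, "Computing variance for interval data is NP-hard", *ACM SIGACT News*, 2002, Vol. 33, No. 2, pp. 108–118.

[6] S. Kerov, "Interlacing measures", in *Kirillov's Seminar on Representation Theory*, American Mathematical Society, 1998, pp. 35–83.

[7] V. Kreinovich, L. Longpré, S. Ferson, and L. Ginzburg, *Computing Higher Central Moments for Interval Data*, Technical Report UTEP-CS-03-14b, University of Texas at El Paso, 2004.

[8] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch, "ETH is dead, long live SH", arXiv:2611.02650.

[9] H. T. Nguyen, V. Kreinovich, B. Wu, and G. Xiang, *Computing Statistics under Interval and Fuzzy Uncertainty*, Springer, 2012.

[10] OpenAI, "Subset Sum in time $O(2^{0.49n})$", preprint, October 2026.

[11] R. Peled, "Simple universal bounds for Chebyshev-type quadratures", *Journal of Approximation Theory*, 2010, Vol. 162, pp. 2317–2348.

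[12] J. Renegar, "On the computational complexity and geometry of the first-order theory of the reals, Part I", *Journal of Symbolic Computation*, 1992, Vol. 13, pp. 255–299.

[13] R. E. Stearns and H. B. Hunt III, "Power indices and easier hard problems", *Mathematical Systems Theory*, 1990, Vol. 23, pp. 209–225.

[14] R. Tijdeman, "On the number of zeros of general exponential polynomials", *Indagationes Mathematicae*, 1971, Vol. 33, pp. 1–7.
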